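# A RANDOMIZED SUBCUBIC ALGORITHM FOR THE EXACT SIGNED DISTANCE BETWEEN ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata, Nakatsukasa, and Takeda compute the signed distance between two overlapping ellipsoids in $\mathbb R^n$ with $O(n^6)$ operations, by solving an eigenvalue problem of size $4n^2$ and perturbing degenerate inputs. We give a Monte Carlo algorithm that handles every pair of ellipsoids exactly, without perturbation, in $\tilde O(n^\omega+n^{(\omega+5)/3})$ real arithmetic operations and comparisons, where $\omega$ is a matrix multiplication exponent. This is $\tilde O(n^3)$ with the classical product and $O(n^{2.42})$ with the fastest known one. The algorithm expresses the signed distance through the real roots of one univariate polynomial of degree $O(n^2)$. The distance can then be compared exactly with any given number in $\tilde O(n^2)$ operations, without root finding. We first show that three coprime pairs of bivariate polynomials of degree $O(n)$ capture an optimal solution, however degenerate the input. We then show that a random shear allows such systems to be solved by block methods that were previously analyzed for generic systems. Bit complexity and numerical stability are not addressed.

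**Key words.** ellipsoids, signed distance, non-convex optimization, exact algorithm, bivariate polynomial system, arithmetic complexity

**AMS subject classifications.** 90C26, 65K05, 68W30, 14Q05

## 1. Introduction.

For $b\in\mathbb R^n$ and a symmetric positive definite matrix $A$, let $E(b,A)$ be the ellipsoid $\{\xi:(\xi-b)^\top A^{-1}(\xi-b)\le1\}$. Given $E_1=E(b_1,A_1)$ and $E_2=E(b_2,A_2)$, put $d=b_1-b_2$. Their signed distance is

$$\operatorname{dist}(E_1,E_2)=\max_{\|w\|=1}\Big(w^\top d-\sqrt{w^\top A_1w}-\sqrt{w^\top A_2w}\Big).\tag{1.1}$$

For disjoint ellipsoids this is the usual distance, which is the value of a convex program. For overlapping ellipsoids it is minus the length of the shortest translation that separates their interiors, and the problem is non-convex. This quantity is used in collision detection and in robust classification.

Iwata, Nakatsukasa, and Takeda [12] solve the overlapping case by enumerating KKT points through a generalized eigenvalue problem of size $4n^2$, at a cost of $O(n^6)$. When their matrix pencils are singular, they reduce the dimension or perturb the data. They ask for a faster algorithm, and for one that needs no perturbation.

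The eigenvalue approach was extended to problems with two quadratic constraints in [23], again with sixth-power dependence on $n$. Other polynomial-time methods for such problems appear in [3, 6]. The general theory of Grigoriev and Pasechnik [10] gives exact algorithms for a fixed number of quadratic forms, with an unspecified exponent. Uteshev and Yashina [25] express the distance between two quadric surfaces as a root of a discriminant, provided that this root is simple. We know of no exact algorithm for (1.1) with a proved bound below $O(n^6)$.

This paper answers both questions of [12], using randomization. For every input, we construct a univariate polynomial of degree $O(n^2)$ whose real roots determine (1.1) by an explicit formula. The construction takes

$$\tilde O\big(n^\omega+n^{(\omega+5)/3}\big)\tag{1.2}$$

arithmetic operations and comparisons of real numbers, and it uses no eigensolver or root finder. Afterwards each question "is the signed distance less than, equal to, or greater than $r$?" is answered exactly with $\tilde O(n^2)$ operations. The construction is correct with probability one if its random numbers come from a continuous distribution. Random integers from a range of polynomial size make it correct with high probability. Theorem 7.1 gives the full statement.

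Here $\tilde O$ hides powers of $\log n$, and $\omega\in[2,3]$ is any number such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ operations. For $\omega\ge5/2$, which covers the classical product and Strassen's, (1.2) is $\tilde O(n^\omega)$. The bound of [1] makes it $O(n^{2.46})$, and the recent bound $9/4$ [20, 17] makes it $O(n^{2.42})$.

We draw on several developments in computer algebra. Block Krylov moments were used for determinants by Kaltofen and Villard [13]. Villard [28] recently obtained the characteristic polynomial over a ring in $O(n^\omega)$ operations for $\omega>2$, together with the bivariate determinant of an associated linear pencil. Section 4 was prompted by that result, and we claim no priority for its recursion on the block size. We prove what we need because our pencils may have eigenvalues of any multiplicity. Sections 5 and 6 build on block methods for resultants [26, 21] and for bivariate modular composition [19], whose best bounds assume generic input. Our polynomials need not be generic. The two main new ingredients are Theorem 3.1, which covers all degenerate configurations by three finite systems, and Lemma 5.1, which replaces genericity by a random shear.

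The paper proceeds as follows. Section 2 reduces (1.1) to a family of point-to-ellipsoid problems. Section 3 derives the three systems and outlines the algorithm. Sections 4 and 5 show how to form and solve the systems. Section 6 evaluates the objective at their solutions, including the degenerate ones, and Section 7 collects the costs.

*Conventions.* A statement holds for *almost all* values of some parameters if it holds outside the zero set of a nonzero polynomial of degree $n^{O(1)}$. That polynomial may depend on the input and on parameters chosen earlier. We use standard fast polynomial arithmetic [8]. In degree $k$, univariate products, divisions, extended gcds, Taylor shifts, multipoint evaluation, interpolation, and Chinese remaindering cost $\tilde O(k)$. Bivariate products, exact divisions, and gcds cost $\tilde O(k^2)$, the last for almost all choices of evaluation points.

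## 2. Reduction to one parameter.

Put $\delta=-\operatorname{dist}(E_1,E_2)$, so that overlap means $\delta>0$. For $0<t<1$ define

$$A(t)=\frac{A_1}{t}+\frac{A_2}{1-t},\qquad \rho(t)=\min_{\|w\|=1}\Big(\sqrt{w^\top A(t)w}-w^\top d\Big).$$

The sets $E(0,A(t))$ are the classical outer ellipsoids of the Minkowski sum [15]. Since $(\sqrt a+\sqrt{a'})^2=\min_t\,(a/t+a'/(1-t))$ for $a,a'>0$, we have

$$\delta=\min_{0<t<1}\rho(t).\tag{2.1}$$

The function $\rho$ is continuous and tends to infinity at both ends, so it has a smallest minimizer. The number $|\rho(t)|$ is the distance from $d$ to the boundary of $E(0,A(t))$, and $\rho(t)$ has the sign of $1-d^\top A(t)^{-1}d$.

Let $\alpha(t)$ be the least eigenvalue of $A(t)$, and let

$$h_t(\gamma)=\gamma-\gamma\,d^\top(A(t)-\gamma I)^{-1}d,$$

regarded as a rational function of $\gamma$ in lowest terms. Call a real $\gamma$ *admissible* for $t$ if it is not a pole of $h_t$ and either $h_t'(\gamma)=0$, or $h_t'(\gamma)>0$ and $\gamma\ge\alpha(t)$. The next lemma is a form of the usual trust-region theory [18].

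**Lemma 2.1.** *Fix $t$, and let $\gamma$ be a real number that is not a pole of $h_t$.*

1. *If $\gamma\le\alpha(t)$, then $h_t(\gamma)\le\rho(t)^2$. If $\gamma<0$ and $\rho(t)\ge0$, then $h_t(\gamma)\le0$.*
2. *If $\gamma$ is admissible, then $h_t(\gamma)\ge\rho(t)^2$.*
3. *If $\rho(t)\ne0$, there is an admissible $\gamma_*\le\alpha(t)$ with the sign of $\rho(t)$. It satisfies $h_t(\gamma_*)=\rho(t)^2$.*

*Proof.* Drop $t$ from the notation, and work in an orthonormal eigenbasis of $A$ with eigenvalues $\alpha_i$. With sums over the indices for which $d_i\ne0$,

$$h'(\gamma)=1-\sum\frac{\alpha_id_i^2}{(\alpha_i-\gamma)^2},\qquad h''(\gamma)=-2\sum\frac{\alpha_id_i^2}{(\alpha_i-\gamma)^3}.\tag{2.2}$$

Let $\xi=A(A-\gamma I)^+d$, where $+$ denotes the pseudoinverse. Then $(I-\gamma A^{-1})\xi=d$, $\ \xi^\top A^{-1}\xi=1-h'(\gamma)$, and $\|\xi-d\|^2=h(\gamma)-\gamma h'(\gamma)$. Hence, for every $\chi\in\mathbb R^n$,

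$$\|\chi-d\|^2+\gamma(1-\chi^\top A^{-1}\chi)=h(\gamma)+(\chi-\xi)^\top(I-\gamma A^{-1})(\chi-\xi).\tag{2.3}$$

For $\gamma\le\alpha$ the last term is nonnegative. Taking $\chi$ on the boundary, and then $\chi=d$, proves part 1.

If $\gamma$ is admissible, then $\xi\in E(0,A)$. Let $e$ be a unit eigenvector for $\alpha$, and choose $\sigma$ so that $\chi=\xi+\sigma e$ is on the boundary, with $\sigma=0$ if $h'(\gamma)=0$. Then (2.3) gives

$$\rho^2\le\|\chi-d\|^2=h(\gamma)+\sigma^2(1-\gamma/\alpha)\le h(\gamma).\tag{2.4}$$

This proves part 2.

Finally, $h'(0)$ has the sign of $\rho$, and $h'\to1$ as $\gamma\to-\infty$. If $\rho<0$, then $h'$ has a negative zero. If $\rho>0$, then either $h'$ has a zero in $(0,\alpha)$ or it is positive there. In the latter case (2.2) shows that $\alpha$ is not a pole and $h'(\alpha)\ge0$. Parts 1 and 2 give the value at $\gamma_*$. □

## 3. Finding the candidate points.

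### 3.1. A rational function of the multipliers.

We change variables by

$$x=\frac1{\gamma t},\qquad y=\frac1{\gamma(1-t)},\qquad\text{that is,}\qquad t=\frac{y}{x+y},\quad\gamma=\frac1x+\frac1y.\tag{3.1}$$

The numbers $1/x$ and $1/y$ play the role of the Lagrange multipliers in [12]. The function $h(t,\gamma)=h_t(\gamma)$ becomes

$$H(x,y)=\frac1x+\frac1y-d^\top N(x,y)^{-1}d,\qquad N(x,y)=xA_1+yA_2-I.$$

Write $d^\top N^{-1}d=q_d/p_d$ in lowest terms. Then $p_d$ divides $\det N$, so $p_d(0,0)\ne0$. It follows that $H=Q/P$ in lowest terms, where

$$P=xy\,p_d,\qquad Q=(x+y)p_d-xy\,q_d.$$

Let $p$ be the squarefree part of $\det N$.

Let $z=(x,y)\in\mathbb C^2$ with $xy\ne0$. The polynomial $P$ does not vanish identically on the line through $0$ and $z$. If the restriction of $H$ to this line has no pole at $z$, we define $V(z)$ and $W(z)$ by

$$H((1+\varepsilon)z)=V(z)+W(z)\varepsilon+O(\varepsilon^2).$$

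These numbers can exist even when $P(z)=Q(z)=0$. For real $z$ with $xy>0$,

$$V(z)=h_t(\gamma),\qquad W(z)=-\gamma h_t'(\gamma).\tag{3.2}$$

### 3.2. Three finite systems.

Put

$$G_1=P\,\partial_xQ-Q\,\partial_xP,\qquad G_2=P\,\partial_yQ-Q\,\partial_yP,\qquad J=G_1\,\partial_yp-G_2\,\partial_xp.$$

We form three coprime pairs of polynomials of degree at most $3n+1$:

$$(f_1,g_1)=\frac{(G_1,G_2)}{\gcd(G_1,G_2)},\qquad(f_2,g_2)=\frac{(p,J)}{\gcd(p,J)},\qquad(f_3,g_3)=(P,Q).\tag{3.3}$$

The gcds are nonzero, because $H$ is not constant and $p\ne0$. A point $z\in\mathbb C^2$ with $xy\ne0$ is a *candidate* if it is of one of the following types.

1. $f_1(z)=g_1(z)=0$ and $P(z)\ne0$.
2. $f_2(z)=g_2(z)=0$ and $P(z)\ne0$.
3. $P(z)=Q(z)=0$ and $V(z)$ exists.

By Bézout's theorem there are $O(n^2)$ candidates. Dividing by the gcds may discard whole curves of solutions. We now show that the optimal value survives.

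**Theorem 3.1.** *Let $\mathcal C$ be the set of real candidates. If $\delta>0$, then*

$$\delta^2=\min\{V(z):z\in\mathcal C,\ x>0,\ y>0,\ W(z)\le0\}.\tag{3.4}$$

*If $\delta\le0$, then*

$$\delta^2=\max\big(\{0\}\cup\{V(z):z\in\mathcal C,\ x<0,\ y<0\}\big).\tag{3.5}$$

*Proof.* Let $\delta>0$, and let $z$ satisfy the conditions in (3.4). If $z$ has type 1, then $W(z)=0$. Otherwise $\det N(z)=0$, so $\gamma$ is an eigenvalue of $A(t)$. In both cases $\gamma$ is admissible by (3.2), and $V(z)\ge\rho(t)^2\ge\delta^2$.

Let $\delta\le0$, and let $z$ satisfy the conditions in (3.5). By Lemma 2.1(1), either $V(z)\le0$, or $\rho(t)<0$ and $V(z)\le\rho(t)^2\le\delta^2$.

It remains to show that the bounds are attained when $\delta\ne0$. Let $t_*$ be the *smallest* minimizer of $\rho$. Take $\gamma_*$ from Lemma 2.1(3), and let $z_*$ be the corresponding point. It satisfies the required sign conditions, and $V(z_*)=\delta^2$. We show that it is a candidate.

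If $P(z_*)=0$, the existence of $V(z_*)$ forces $Q(z_*)=0$, and $z_*$ has type 3. So assume $P(z_*)\ne0$. Then $h$ is holomorphic near $(t_*,\gamma_*)$, where (3.1) is biholomorphic. There are two cases.

*Case 1: $\partial_\gamma h(t_*,\gamma_*)=0$.* Then $d\ne0$, and (2.2) gives $\partial_\gamma^2h(t_*,\gamma_*)<0$. The nearby complex zeros of $\partial_\gamma h$ therefore form a holomorphic graph $\gamma=\gamma(t)$, which is real for real $t$. Put $\psi(t)=h(t,\gamma(t))$, and consider real $t$ near $t_*$.

If $\delta>0$, Lemma 2.1(2) gives $\psi(t)\ge\rho(t)^2\ge\delta^2$. If $\delta<0$, parts 1 and 2 give $\psi(t)=\rho(t)^2\le\delta^2$. In both cases $\psi(t_*)=\delta^2$, and the last inequality is strict for $t<t_*$. Thus $\psi'(t_*)=0$ and $\psi$ is not constant. Since $\psi'=\partial_th$ on the graph, $z_*$ is an isolated common zero of $G_1$ and $G_2$ in $\mathbb C^2$. A complex plane curve has no isolated points, so $\gcd(G_1,G_2)$ does not vanish at $z_*$. Hence $z_*$ has type 1.

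*Case 2: $\partial_\gamma h(t_*,\gamma_*)>0$.* Then $\delta>0$ and $\gamma_*=\alpha(t_*)$. By Rellich's theorem [14, Chapter II, §6], the eigenvalues of $A(t)$ near $t_*$ are given by holomorphic functions $\alpha_i(t)$, real for real $t$. Near $z_*$, the curve $p=0$ is the union of the graphs of those $\alpha_i$ with $\alpha_i(t_*)=\gamma_*$.

For each such $i$ put $\psi_i(t)=h(t,\alpha_i(t))$. The number $\alpha_i(t)$ is admissible for real $t$ near $t_*$. Hence $\psi_i(t)\ge\rho(t)^2\ge\delta^2=\psi_i(t_*)$, with strict inequality for $t<t_*$. So $\psi_i'(t_*)=0$ and $\psi_i'\not\equiv0$.

On the graph of $\alpha_i$ we have $\partial_tp=-\alpha_i'\,\partial_\gamma p$. Up to a nonvanishing factor, $J$ is therefore equal there to

$$\partial_th\,\partial_\gamma p-\partial_\gamma h\,\partial_tp=\psi_i'\,\partial_\gamma p.$$

This vanishes at $t_*$. It does not vanish identically, because $p$ is squarefree and so has finitely many singular points. Thus $z_*$ is an isolated common zero of $p$ and $J$, and it has type 2. □

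For an illustration, take $d=0$, $A_1=\operatorname{diag}(a_i^2)$, and $A_2=\operatorname{diag}((1-a_i)^2)$, with distinct $a_i\in(0,1)$. The triangle inequality shows that $\delta=1$, attained exactly at the $2n$ signed coordinate vectors. The pencils of [12] are singular for this input. Here $H=1/x+1/y$, and the minimum in (3.4) is attained at the type 2 candidates $(1/a_i,1/(1-a_i))$.

### 3.3. Outline of the algorithm.

To choose between (3.4) and (3.5), we use the criterion of Perram and Wertheim [22]. By (2.1), the ellipsoids overlap if and only if $d^\top A(t)^{-1}d<1$ throughout $(0,1)$. This function tends to zero at both ends, so overlap means that it never equals one.

If $d=0$, the ellipsoids overlap. Otherwise let $\bar q_d$ and $\bar p_d$ be the leading forms of $q_d$ and $p_d$. Then $\bar q_d/\bar p_d=d^\top(xA_1+yA_2)^{-1}d$, and $\bar p_d$ divides $\det(xA_1+yA_2)$. Thus the solutions of $d^\top A(t)^{-1}d=1$ in $(0,1)$ are the roots there of

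$$t(1-t)\,\bar q_d(1-t,t)-\bar p_d(1-t,t).\tag{3.6}$$

**Algorithm 3.1.** Exact representation of the signed distance.

1. Compute $p_d$, $q_d$, and $p$ (Section 4).
2. Decide whether the ellipsoids overlap by counting the roots of (3.6) in $(0,1)$.
3. Form the pairs (3.3) and parametrize their common zeros (Section 5).
4. Select the candidates and compute $V$ and $W$ on them (Section 6). Return a squarefree polynomial $R$ and polynomials $X,Y,\hat V,\hat W$ whose values at the roots of $R$ list the candidates and their values $V,W$.

## 4. Computing the rational function.

### 4.1. Matrix fractions.

We use the following standard form of matrix Padé approximation twice.

**Lemma 4.1.** *Let $F$ be a symmetric $m\times m$ matrix of power series in $\zeta$. Suppose that $DF=B$ for some polynomial matrices $D,B$ of degree at most $\ell$ with $\det D\ne0$. From $F\bmod\zeta^{2\ell+1}$, one can compute $F\bmod\zeta^{4\ell+1}$, or any one entry of $F$ as a reduced fraction, with $\tilde O(m^\omega\ell)$ operations.*

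*Proof.* Consider the module of polynomial rows $(r_1,r_2)$ with $r_1F\equiv r_2\pmod{\zeta^{2\ell+1}}$. A row-reduced basis of it can be computed in $\tilde O(m^\omega\ell)$ operations [9].

If a row of this module has degree at most $\ell$, then $(r_1F-r_2)D^\top=r_1B^\top-r_2D^\top$ has degree at most $2\ell$ and is divisible by $\zeta^{2\ell+1}$. Hence $r_1F=r_2$ exactly. By row reducedness, the $m$ independent rows of $[D\ B]$ are combinations of basis rows of degree at most $\ell$. There are therefore exactly $m$ such basis rows. They form a matrix $[D_1\ B_1]$ with $\det D_1\ne0$ and $F=D_1^{-1}B_1$.

The matrix $D_1(0)$ is nonsingular. Otherwise a nonzero constant combination of these rows would be divisible by $\zeta$, and the quotient would lie in the module without being a polynomial combination of the basis. Newton iteration now expands $D_1^{-1}B_1$. Cramer's rule gives any entry as a quotient of two determinants, each computable in $\tilde O(m^\omega\ell)$ operations [16]. □

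### 4.2. Halving the block size.

**Lemma 4.2.** *Let $M$ be a real symmetric $n\times n$ matrix, let $c\in\mathbb R^n$ and $1\le m\le n$, and put $\ell=\lceil n/m\rceil$. For almost all $v_1,\dots,v_m\in\mathbb R^n$, with $U=[c,v_1,\dots,v_m]$, the matrix*

$$F(\zeta)=U^\top(I-\zeta M)^{-1}U$$

*satisfies the hypothesis of Lemma 4.1 with degree bound $\ell$.*

*Proof.* Let $n_1,n_2,\dots$ be the dimensions of the eigenspaces of $M$, and let $n'=\sum_i\min(n_i,m)$. The invariant subspace generated by $m$ vectors has dimension at most $n'$. Let $\Omega$ be the span of the vectors $M^jv_i$ with $j<\ell$.

List $\min(n_i,m)$ independent vectors from each eigenspace consecutively, and deal them cyclically into $m$ groups. Each group has at most $\ell$ vectors, with distinct eigenvalues. If the $v_i$ are the sums of the groups, a Vandermonde argument gives $\dim\Omega=n'$. Hence $\dim\Omega=n'$ for almost all $v_i$.

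In that case $\Omega$ is invariant and contains every eigenspace of dimension at most $m$. At most $\ell$ other eigenspaces exist, so $\varphi(M)c\in\Omega$ for some monic $\varphi$ of degree $\ell$. It follows that $M^\ell U=\sum_{j<\ell}M^jUC_j$ for constant matrices $C_j$. Thus $F\cdot(I-\sum_{j<\ell}C_j\zeta^{\ell-j})$ is a polynomial matrix of degree less than $\ell$. Transposing completes the proof. □

**Proposition 4.3.** *The polynomials $p_d$, $q_d$, and $p$ can be computed with $\tilde O(n^\omega)$ operations, for almost all choices of $O(n^2)$ random numbers.*

*Proof.* We first compute $c^\top N^{-1}c=q_c/p_c$ in lowest terms, with $p_c(0,0)=1$, for an arbitrary vector $c$. Put $M(\tau)=A_1+\tau A_2$ and choose random vectors $v_1,\dots,v_n$. With $U_m=[c,v_1,\dots,v_m]$ and $\ell_m=\lceil n/m\rceil$, consider the moments

$$U_m^\top M(\tau)^iU_m,\qquad 0\le i\le2\ell_m.\tag{4.1}$$

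The $i$th moment has degree at most $i$ in $\tau$. For $m=n$, a bounded number of matrix products gives (4.1).

To pass from $m$ to $m'=\lceil m/2\rceil$, evaluate (4.1) at $\tau=0,1,\dots,4\ell_m$. At each point, Lemmas 4.1 and 4.2 extend the sequence to $i\le4\ell_m$. Interpolate in $\tau$ and keep the leading block of size $m'+1$. Since $\ell_{m'}\le2\ell_m$, this gives (4.1) for $m'$. The step costs $\tilde O(m^\omega\ell_m^2)=\tilde O(n^2m^{\omega-2})$, so we reach $m=1$ in $\tilde O(n^\omega)$ operations.

We now know the expansion

$$c^\top N(\zeta,\tau\zeta)^{-1}c=-\sum_i\zeta^i\,c^\top M(\tau)^ic$$

through $\zeta^{2n}$. The polynomials $p_c,q_c$ have degree at most $n$ and at most $n^2$ common zeros. Hence $p_c(\zeta,\tau\zeta)$ and $q_c(\zeta,\tau\zeta)$ are coprime for almost all $\tau$. Scalar Padé approximation at $n+1$ random values of $\tau$, followed by interpolation, recovers $p_c$ and $q_c$.

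Taking $c=d$ gives $p_d$ and $q_d$. To obtain $p$, take $c$ at random. Since $p$ is squarefree and $p(0,0)\ne0$, there is a real $\tau_0$ for which $p(\zeta,\tau_0\zeta)$ has $\deg p$ distinct roots. They are the reciprocals of the nonzero eigenvalues of $M(\tau_0)$. Almost every $c$ has a nonzero component in each eigenspace, and then all these roots are zeros of $p_c(\zeta,\tau_0\zeta)$. The squarefree part of $p_c$ divides $p$ and has degree at least $\deg p$, so it equals $p$ up to a scalar. □

## 5. Solving the bivariate equations.

Throughout this section $k=O(n)$. For a parameter $s$, we write polynomials in the variables $u=x+sy$ and $y$. The notation $\deg_u$, $\deg_y$ refers to these variables.

### 5.1. Short relations exist after a random shear.

Block methods need an ideal to contain $m$ independent elements of $y$-degree less than $m$ and $u$-degree $O(k^2/m)$. We show that a shear provides them for any coprime pair. The device of differentiating a family of curves with respect to its parameter is borrowed from the study of Seshadri constants [7].

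**Lemma 5.1.** *Let $f,g\in\mathbb R[x,y]$ be coprime and of degree at most $k$, and let $1\le\nu\le k$ be an integer. For almost all $s$, the ideal $(f,g)$ contains $4\nu$ polynomials with $\deg_y<4\nu$ and $\deg_u\le3k^2/\nu$ that are linearly independent over $\mathbb R(u)$.*

*Proof.* First let $s$ be an indeterminate. Put $L=\mathbb R(s)$ and $\mathcal I=(f,g)\subset L[x,y]$. By Bézout's theorem, $\mathcal I$ has codimension at most $k^2$. It therefore contains some $\Phi\ne0$ with $\deg_y\Phi\le\nu$ and $\deg_u\Phi\le k^2/\nu$. The total degree of $\Phi$ is at most $2k^2/\nu$.

Let $\partial$ denote differentiation with respect to $s$ at fixed $x,y$. It maps $\mathcal I$ into itself and does not raise the total degree. Since $\partial u=y$, it raises $\deg_y$ by at most one.

Write $\Phi=\Phi_0\Phi_1$, where $\Phi_0\in\mathbb R[x,y]$ and $\Phi_1$ has no nonconstant factor in $\mathbb R[x,y]$. Let $\nu_0$ be the total degree of $\Phi_0$. The coefficient of $y^{\nu_0}$ in $\Phi_0$, written in $u,y$, is a nonzero element of $L$. Hence $\deg_y\Phi_1\le\nu-\nu_0$. The remainders $\bar f,\bar g$ of $f,g$ on division by $\Phi_0$ in $L[u][y]$ have total degree at most $k$ and $y$-degree less than $\nu_0$.

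Since $\Phi_0\,\partial^j\Phi_1=\partial^j\Phi$, the polynomials

$$\Phi_0\,\partial^j\Phi_1,\qquad\bar f\,\partial^j\Phi_1,\qquad\bar g\,\partial^j\Phi_1\qquad(0\le j\le\nu)\tag{5.1}$$

belong to $\mathcal I$. They have $y$-degree at most $2\nu$ and total degree at most $3k^2/\nu$.

Suppose that an irreducible $\Gamma$ with $\deg_y\Gamma>0$ divides all of them. It cannot divide all of $\Phi_0,\bar f,\bar g$, because $f$ and $g$ are coprime. So it divides $\partial^j\Phi_1$ for every $j\le\nu$. Its multiplicity $e$ in $\Phi_1$ satisfies $1\le e\le\nu$, and

$$\partial^e\Phi_1\equiv e!\,(\partial\Gamma)^e\,\Phi_1/\Gamma^e\pmod\Gamma.$$

Hence $\Gamma$ divides $\partial\Gamma$, and comparison of degrees gives $\partial\Gamma=c\Gamma$ with $c\in L$. Normalize $\Gamma$ so that one of its coefficients in $x,y$ equals one. Then $c=0$, so $\Gamma\in\mathbb R[x,y]$. This contradicts the choice of $\Phi_1$.

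Thus the polynomials (5.1) have gcd one in $L(u)[y]$. Denote the nonzero ones by $\Theta_1,\Theta_2,\dots$. Any polynomial of $y$-degree less than $4\nu$ can be written as $\sum c_j\Theta_j$ with $c_j\in L(u)[y]$. Reducing $c_j$ modulo $\Theta_1$ for $j\ge2$, and adjusting $c_1$, makes every summand have $y$-degree less than $4\nu$. So the products $y^i\Theta_j$ of $y$-degree less than $4\nu$ span a space of dimension $4\nu$ over $L(u)$.

It remains to specialize $s$. The elements of $\mathcal I$ that satisfy the two degree bounds form the kernel of a matrix with at most $k^2$ rows, whose entries are polynomials in $s$ of degree at most $3k^2$. By Cramer's rule, this kernel has a basis with entries of degree at most $3k^4$ in $s$. Some $4\nu$ basis elements are independent over $L(u)$. Their determinant is a nonzero polynomial in $s,u$ of degree at most $12k^5$ in $s$. It remains nonzero for all but at most $12k^5$ values of $s$. □

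### 5.2. Computing residues.

Call $(f,g)$ *proper* if $f$ and $g$ have the same degree $k_0$, with $1\le k_0\le k$, and their leading forms are coprime. Fix a proper pair, let $\mathcal I=(f,g)$, and put

$$\nu=\lceil k^{1/3}\rceil,\qquad m=4\nu,\qquad\ell=\lfloor48k^2/\nu\rfloor.$$

Then $m^\omega\ell=O(k^{(\omega+5)/3})$. For almost all $s$, we may scale $f$ to be monic of degree $k_0$ in $y$. Moreover, Lemma 5.1 applied to $f^4,g^4$ gives the following property.

> **(R)** The ideal $(f^4,g^4)\subset\mathcal I$ contains $m$ polynomials with $\deg_y<m$ and $\deg_u\le\ell$ that are independent over $\mathbb R(u)$.

The polynomial $g$ is invertible in $\mathbb R(u)[y]/(f)$. For a polynomial $\varphi$, write

$$\varphi/g\equiv\sum_{i<k_0}c_i(u)\,y^i\pmod f.\tag{5.2}$$

Let $\eta(\varphi)$ be the strictly proper part of $c_{k_0-1}$. Let $\Lambda(\varphi)$ be the coefficient of $u^{-1}$ in its expansion at infinity, so that

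$$\eta(\varphi)=\sum_{i\ge0}\Lambda(u^i\varphi)\,u^{-i-1}.$$

We have $\varphi\in\mathcal I$ if and only if all $c_i$ are polynomials. For $j<k_0$, multiplying $\varphi$ by $y^j$ replaces $c_{k_0-1}$ by $c_{k_0-1-j}$ plus a polynomial combination of the $c_i$ with $i>k_0-1-j$. Consequently,

$$\varphi\in\mathcal I\quad\Longleftrightarrow\quad\eta(y^j\varphi)=0\ \text{ for all }j\ge0.\tag{5.3}$$

The next lemma combines a normal form in the style of [27] with baby steps and giant steps, as in [24, 21].

**Lemma 5.2.** *The numbers $\Lambda(u^iy^j)$ with $i<2\ell$ and $j<2m$ can be computed with $\tilde O(k^{(\omega+5)/3})$ operations.*

*Proof.* Substitute $u=1/\zeta$ and $y=\hat y/\zeta$, and put $\hat f=\zeta^{k_0}f$, $\hat g=\zeta^{k_0}g$. Properness says that $\hat f$ and $\hat g$ are coprime at $\zeta=0$. So Newton iteration inverts $\hat g$ in $\mathbb R[[\zeta]][\hat y]/(\hat f)$ to precision $O(k)$ in $\tilde O(k^2)$ operations. For $\varphi$ of degree $O(k)$, we thereby obtain all terms of the $c_i$ in (5.2) down to $u^{-O(k)}$ at the same cost. This gives two tools, each costing $\tilde O(k^2)$.

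- *A normal form.* Let $c_i^+$ be the polynomial part of $c_i$. The remainder of $\varphi-g\sum c_i^+y^i$ on division by $f$ is congruent to $\varphi$ modulo $\mathcal I$. It is also the remainder of $g\sum(c_i-c_i^+)y^i$, so its total degree is less than $2k$.
- *A table.* In the expansion of $(\sum c_iy^i)/f$ in powers of $1/y$, the coefficient of $u^{-i-1}y^{-j-1}$ is $\Lambda(u^iy^j\varphi)$. One truncated series division, in the variables $\zeta$ and $1/\hat y$, gives these numbers for all $i,j=O(k)$.

Let $\sigma=\lceil\sqrt{2\ell/k}\rceil=O(m)$. For $0\le a,b<\sigma$, compute normal forms $\varphi_a$ of $u^{ka}$ and $\psi_b$ of $u^{k\sigma b}$ by repeated multiplication, and compute the table of each $\psi_b$. This costs $\tilde O(mk^2)$, which is within the bound. It now suffices to find $\Lambda(u^iy^j\varphi_a\psi_b)$ for $i<k$ and $j<2m$.

Split $\varphi_a=\sum_{0\le c\le2k/m}y^{cm}\varphi_{ac}$ with $\deg_y\varphi_{ac}<m$, and set

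$$\Psi_{cb}=\sum_{i<3k}\ \sum_{j<3m}\Lambda(u^iy^{j+cm}\psi_b)\,u^{-i}y^{-j}.$$

The required number is the coefficient of $u^{-i}y^{-j}$ in $\sum_c\varphi_{ac}\Psi_{cb}$. These sums are the entries of the product of an $O(m)\times O(m^2)$ matrix and an $O(m^2)\times O(m)$ matrix. The entries of the factors have bidegree $(O(k),O(m))$. The product therefore costs $\tilde O(km\cdot m^{\omega+1})=\tilde O(k^{(\omega+5)/3})$. □

### 5.3. Recovering the common zeros.

We read off the zeros from a quotient of two generating series, following [4]. Multiple zeros need no separate treatment.

**Proposition 5.3.** *Let $(f,g)$ be proper. For almost all $s$, one can compute with $\tilde O(k^{(\omega+5)/3})$ operations a squarefree polynomial $R_0$ and a polynomial $Y_0$ with the following property. The map $\theta\mapsto(u,y)=(\theta,Y_0(\theta))$ is a bijection from the complex roots of $R_0$ to the common zeros of $f$ and $g$.*

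*Proof.* Consider the symmetric matrix $F=(\eta(y^{i+j}))_{0\le i,j<m}$. Let the rows of $D(u)$ be the coefficient vectors, with respect to $y$, of the polynomials in (R). By (5.3), $DF$ is a polynomial matrix, and its degree is less than $\ell$ because $F$ is strictly proper. After substituting $u=1/\zeta$ and multiplying by $\zeta^\ell$, we are in the setting of Lemma 4.1. Lemma 5.2 supplies the required coefficients. We thus obtain $\eta(1)$ and $\eta(y)$ as reduced fractions within the stated cost.

Decompose $\mathbb C[x,y]/\mathcal I$ into its local algebras $\mathcal A_z$, with units $1_z$ and maximal ideals $\mathfrak m_z$. Let $e=e_z\le k^2$ be least with $\mathfrak m_z^e=0$. The element

$$\sigma_z=(u-u(z))^{e-1}1_z=\big((x-x(z))+s(y-y(z))\big)^{e-1}1_z$$

is a polynomial in $s$ whose coefficients span $\mathfrak m_z^{e-1}\ne0$. So for almost all $s$, every $\sigma_z$ is nonzero and $u$ separates the zeros.

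The map $\eta$ induces a $\mathbb C[u]$-linear map from $\mathbb C[x,y]/\mathcal I$ to $\mathbb C(u)/\mathbb C[u]$. Hence $\eta(\varphi1_z)$ is the principal part of $\eta(\varphi)$ at $u(z)$, and it has a pole of order at most $e$. Since $(y-y(z))\sigma_z=0$, (5.3) forces $\eta(\sigma_z)\ne0$. Thus $\eta(1)$ has a pole of order exactly $e$ at $u(z)$. By the same identity, $\eta(y)-y(z)\eta(1)$ has a pole of smaller order there.

It follows that $\eta(y)/\eta(1)$ is regular at $u(z)$, with value $y(z)$. Take $R_0$ to be the squarefree part of the denominator of $\eta(1)$. Take $Y_0$ to be the reduced fraction $\eta(y)/\eta(1)$ modulo $R_0$. □

## 6. Degenerate case analysis.

At a candidate of type 3, both $P$ and $Q$ vanish, possibly to high order. We compute $V$ and $W$ there from expansions along the line through the origin. The *order* of a polynomial $\varphi$ at $z\ne0$ will mean the order of $\varphi((1+\varepsilon)z)$ at $\varepsilon=0$.

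### 6.1. Expansions along rays.

We use two published results.

**(A)** [11]. Let $S$ be squarefree. The isomorphism

$$\mathbb R[u]/(S^e)\to(\mathbb R[\theta]/(S))[\varepsilon]/(\varepsilon^e),\qquad u\mapsto\theta+\varepsilon,$$

and its inverse can be computed with $\tilde O(e\deg S)$ operations.

**(B)** [19, Corollary 2.4 and Proposition 3.1]. Let $T,\hat Y\in\mathbb R[u]$ with $\deg\hat Y<\deg T$. Let $\varphi(u,y)$ have degree at most $k$ in each variable, and let $(k+1)^{1/3}\le m\le\deg T$. Let $\Delta$ be the degree of a minimal basis of the $\mathbb R[u]$-module

$$\{\psi(u,y):\deg_y\psi<m,\ \psi(u,\hat Y)\equiv0\bmod T\}.$$

Then $\varphi(u,\hat Y)\bmod T$ can be computed with $\tilde O(m^{\omega-1}\deg T+m^\omega(\Delta+km))$ operations. This statement has no genericity assumption.

**Lemma 6.1.** *In the setting of Proposition 5.3, let $S$ divide $R_0$, with $S(0)\ne0$. Suppose that $f$ and $g$ have order at least $j\ge1$ at every point $z(\theta)=(\theta,Y_0(\theta))$ with $S(\theta)=0$. Then $j\deg S\le k^2$. For any $\varphi$ of degree at most $k$, the expansion*

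$$\varphi((1+\varepsilon)z(\theta))\bmod(S(\theta),\varepsilon^{4j})$$

*can be computed with $\tilde O(k^{(\omega+5)/3})$ operations.*

*Proof.* Let $\hat Y\in\mathbb R[u]/(S^{4j})$ correspond under (A) to $(\theta+\varepsilon)Y_0(\theta)/\theta$. Then $\varphi(u,\hat Y)$ corresponds to $\varphi((1+\varepsilon/\theta)z(\theta))$. Rescaling $\varepsilon$ gives the required expansion.

By hypothesis, $S^j$ divides $f(u,\hat Y)$ and $g(u,\hat Y)$. Hence $\mathbb R[u]/(S^j)$ is a quotient of $\mathbb R[u,y]/\mathcal I$, and $j\deg S\le k^2$. Also, $f^4$ and $g^4$ vanish under $y\mapsto\hat Y$ modulo $T=S^{4j}$. By (R), the module in (B) contains $m$ independent elements of degree at most $\ell$, so $\Delta\le\ell$. Now (B) gives the bound when $\deg T\ge m$. When $\deg T<m$, Horner's rule costs $\tilde O(k^2)$. □

### 6.2. Values at the candidate points.

**Proposition 6.2.** *Given $P,Q,p$, for almost all random choices one can compute with $\tilde O(n^{(\omega+5)/3})$ operations real polynomials $R,X,Y,\hat V,\hat W$ of degree $O(n^2)$ with the following properties. The polynomial $R$ is squarefree. The map $\theta\mapsto z=(X(\theta),Y(\theta))$ is a bijection from its roots to the candidates, under which real roots correspond to real candidates. Finally, $\hat V(\theta)=V(z)$ and $\hat W(\theta)=W(z)$.*

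*Proof.* Put $k=3n+1$ and form the pairs (3.3). Ignore any pair that contains a nonzero constant.

*Removing zeros at infinity.* Choose $c_1,c_2$ at random and substitute

$$z=z'/\kappa(z'),\qquad\kappa(z')=1+c_1x'+c_2y'.$$

Multiply both members of each pair by $\kappa^{k_0}$, where $k_0$ is the larger of their degrees. This takes $\tilde O(k^2)$ operations, by univariate substitutions on $k+1$ lines through the origin followed by interpolation.

The degree-$k_0$ homogenizations of the two members are coprime, so they have at most $k^2$ common projective zeros. For almost all $c_1,c_2$, the new line at infinity avoids these zeros. The transformed pairs are then proper, and every original affine zero remains affine.

The substitution preserves each line through the origin. It leaves $V$ unchanged, and the derivative $W'$ in the new coordinates satisfies $W=\kappa W'$. We keep the names $P,Q$ for the transformed third pair, so that $H=Q/P$ still holds.

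*Solving the systems.* Apply Proposition 5.3 to the three pairs, with a common $u=x'+sy'$. The shear costs $\tilde O(k^2)$ by Taylor shifts of the homogeneous components. For almost all $s$, the form $u$ separates the union of the three zero sets and the origin. By gcds, remove the roots at which $\kappa x'y'=0$. The remaining roots are nonzero.

Write $P_i,Q_i$ for the coefficients of $\varepsilon^i$ in the expansions of $P,Q$ along rays. At a point where both orders are at least $i$ and $P_i\ne0$, we have

$$V=Q_i/P_i,\qquad W'=(Q_{i+1}-VP_{i+1})/P_i.\tag{6.1}$$

*Types 1 and 2.* Apply Lemma 6.1 with $j=1$ to $\varphi=P$ and $\varphi=Q$. Keep the roots at which $P_0\ne0$, and use (6.1) with $i=0$.

*Type 3.* For $j=1,2,4,\dots$, let $S_j$ be the factor describing the remaining points at which both $P$ and $Q$ have order at least $j$. We know $S_1$. Given $S_j$, Lemma 6.1 yields $P_i,Q_i$ modulo $S_j$ for all $i<4j$. Set $S=S_j$, and for $i=j,\dots,2j-1$ do the following.

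1. Record (6.1) modulo $S/\gcd(S,P_i)$.
2. Replace $S$ by $\gcd(S,P_i,Q_i)$.

The points dropped without being recorded have $P_i=0$ and $Q_i\ne0$. They are poles of the restriction of $H$, and hence not candidates. At the end of the loop $S=S_{2j}$. The loop costs $\tilde O(j\deg S_j)=\tilde O(k^2)$, and $S_j=1$ once $j>k^2$. So there are $O(\log k)$ rounds.

*Merging.* Remove the roots duplicated between types 1 and 2. The recorded moduli are then pairwise coprime and have total degree $O(k^2)$. Combine the data by Chinese remaindering, and return to the original coordinates by arithmetic modulo their product $R$. A real root gives a real point because $X,Y$ are real polynomials, and a real point has a real value of $u$. □

## 7. Complexity analysis.

**Theorem 7.1.** *Let $A_1,A_2$ be any real symmetric positive definite $n\times n$ matrices, and let $b_1,b_2\in\mathbb R^n$. Algorithm 3.1 uses $O(n^2)$ independent random numbers and*

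$$\tilde O\big(n^\omega+n^{(\omega+5)/3}\big)$$

*arithmetic operations and comparisons. It succeeds with probability one if the random numbers have a continuous distribution, and with probability at least $1-n^{O(1)}/K$ if they are uniform in $\{1,\dots,K\}$.*

*On success, it decides whether $E_1$ and $E_2$ overlap, and it returns polynomials $R,X,Y,\hat V,\hat W$ of degree $O(n^2)$ such that, with $\theta$ ranging over the real roots of $R$,*

$$\operatorname{dist}(E_1,E_2)^2=\begin{cases}\min\{\hat V(\theta):X(\theta)>0,\ Y(\theta)>0,\ \hat W(\theta)\le0\}&\text{if they overlap,}\\[2pt]\max\big(\{0\}\cup\{\hat V(\theta):X(\theta)<0,\ Y(\theta)<0\}\big)&\text{otherwise.}\end{cases}\tag{7.1}$$

*The signed distance is negative in the first case and nonnegative in the second. Moreover, this output has the following properties.*

1. *For any real $r$, the sign of $\operatorname{dist}(E_1,E_2)-r$ can be determined exactly with $\tilde O(n^2)$ operations.*
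2. *Given the real roots of $R$, the signed distance and an optimal vector $w$ in (1.1) can be computed with $\tilde O(n^\omega)$ operations and $O(1)$ square roots. If the signed distance is zero, finding $w$ also uses a root in $(0,1)$ of the polynomial (3.6).*

*Proof.* We first recall how to count the real roots of a polynomial at which a bounded number of other polynomials have prescribed signs. This count is a fixed linear combination of a bounded number of Cauchy indices [2, Chapters 2 and 10]. Each index is determined by the degrees and leading coefficients of a Euclidean remainder sequence. These are determined by the quotient sequence, which the fast Euclidean algorithm computes in softly linear time [8, Chapter 11]. This covers Step 2 of the algorithm.

Propositions 4.3 and 6.2 cover the other steps, and Theorem 3.1 gives (7.1). We have imposed $n^{O(1)}$ conditions, each valid for almost all choices. The Schwartz–Zippel lemma gives the bound for random integers, and the same conditions hold with probability one for a continuous distribution. A run that divides by zero or exceeds the operation bound is stopped and counted as a failure.

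For part 1, count the roots that satisfy the conditions in (7.1) together with each possible sign of $\hat V-r^2$. These counts, the sign of $r$, and the overlap test determine the answer.

For part 2, multipoint evaluation gives (7.1) and, when $\delta\ne0$, a point $z$ attaining it. Let $(t,\gamma)$ correspond to $z$. The inequalities in the proof of Theorem 3.1 must be equalities, so $\rho(t)=\delta$ and $h_t(\gamma)=\delta^2$. If $\delta<0$, then $\gamma$ maximizes $h_t$ on $(-\infty,0)$, and so $h_t'(\gamma)=0$. In either case $\gamma$ is admissible.

By (2.4), the point $\chi$ constructed in Lemma 2.1 is a boundary point of $E(0,A(t))$ nearest to $d$. If $h_t'(\gamma)>0$, then $\sigma\ne0$ in (2.4), which forces $\gamma=\alpha(t)$. Thus $\chi$ is obtained from $(A(t)-\gamma I)^+d$, at most one null vector of $A(t)-\gamma I$, and at most one square root. This linear algebra costs $\tilde O(n^\omega)$ [5, Chapter 16].

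The vector $w=(\chi-d)/\delta$ is the outer unit normal at $\chi$. Hence

$$\sqrt{w^\top A_1w}+\sqrt{w^\top A_2w}-w^\top d\le\sqrt{w^\top A(t)w}-w^\top d=w^\top(\chi-d)=\delta,$$

so $w$ is optimal. If $\delta=0$, take a root $t\in(0,1)$ of (3.6). Then $\chi=d$ lies on the boundary, and the same calculation applies to the normalized vector $A(t)^{-1}d$. □

Root finding is needed only to write the answer as an explicit real number. Without it, bisection with part 1 halves an enclosing interval for the signed distance at a cost of $\tilde O(n^2)$ per step, regardless of the conditioning of the input.

## 8. Conclusion and discussion.

We have reduced the cost of the exact signed distance problem from $O(n^6)$ to $\tilde O(n^\omega+n^{(\omega+5)/3})$ real operations, with a Monte Carlo algorithm. The eigenvalue problem of [12] is replaced by a scalar polynomial of degree $O(n^2)$, and exact comparisons need no root finding at all. Concentric ellipsoids, repeated eigenvalues, and shared invariant subspaces are handled without changing the data.

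Several questions remain. For $\omega<5/2$ our bound exceeds the cost of a matrix product, and the excess comes entirely from the bivariate computations of Sections 5 and 6. We do not know a deterministic algorithm with the same bound. We have not analyzed coefficient growth or rounding errors, and we report no numerical experiments. Finally, the Celis–Dennis–Tapia problem also has two multipliers. Sections 5 and 6 use little that is specific to ellipsoids, so an analogue of Theorem 3.1 may lead to a similar exact algorithm for that problem.
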